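\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{framed}
\usepackage{fullpage}
\usepackage{hyperref}

\title{A Short Proof of Quadratic Convergence for\\
Structured Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\matsp}{\mathcal M}
\newcommand{\detvar}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}

\newtheorem{theo}{Theorem}[section]
\newtheorem*{theobis}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}

\begin{document}
\maketitle

\begin{abstract}
  Structured Low-Rank Approximation asks for a matrix of rank $r$ that
  lies in a prescribed affine space and is close to a given matrix.
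  Schost and Spaenlehauer designed an iteration for this task, {\tt
    NewtonSLRA}. They proved that, under a transversality assumption,
  it converges locally quadratically, and that its limit is optimal up
  to an error of second order. We give a short, self-contained proof of
  their theorem. The key observation is that an iteration of {\tt
    NewtonSLRA} is exactly one step of the ordinary Newton method for
  the square Lagrange system of the nearest point problem, started with
  multiplier zero. One Taylor remainder and a sequence of nested balls
  then give both conclusions. The argument applies to any manifold of
  class $C^2$.
\end{abstract}

\section{Introduction}

\subsection{Motivation and problem statement}

Approximate GCD computations, signal denoising and many data fitting
tasks lead to the same question: how to lower the rank of a matrix while
preserving its linear structure (see the survey~\cite{Mar08}). Let
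$\matsp_{p,q}(\R)$ be the space of real $p\times q$ matrices with the
Frobenius inner product, and let $\detvar_r$ be the manifold of those of
rank exactly $r$.

\begin{framed}
  \noindent{\bf Problem -- Structured Low-Rank Approximation (SLRA).}
  Given an affine subspace $E\subset\matsp_{p,q}(\R)$, an integer $r$
  and $M\in E$, compute a point of $E\cap\detvar_r$ close to $M$.
\end{framed}

We write $\Pi_S(x)$ for the point of a set $S$ nearest to $x$, when
there is exactly one, so the best possible answer is
$\Pi_{E\cap\detvar_r}(M)$. The algorithm {\tt NewtonSLRA} of Schost and
Spaenlehauer~\cite{SS} replaces $\detvar_r$ in this expression by its
affine tangent space at the nearest matrix of rank $r$. That is, it
iterates the map
\[
  \varphi(M)=\Pi_{E\cap T_{\widetilde M}\detvar_r}(M),\qquad
  \widetilde M=\Pi_{\detvar_r}(M).
\]
The purpose of this paper is to simplify the analysis of this iteration.

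\subsection{Main results}

We reprove the main theorem of~\cite{SS}. Below, $B_\nu(\zeta)$ is the
open ball with center $\zeta$ and radius $\nu$, and $d=\dim E$.

\begin{theobis}[Schost--Spaenlehauer]
  {\tt NewtonSLRA} computes a map $\varphi:U\to E$, where $U$ is an open
  neighborhood of $\detvar_r$, with the following property. If $E$ and
  $\detvar_r$ meet transversally at $\zeta$, then there are
  $\nu,\gamma,\gamma'>0$ such that, for every $M_0\in E\cap
  B_\nu(\zeta)$, the iterates $M_{i+1}=\varphi(M_i)$ are defined, tend
  to a matrix $M_\infty\in E\cap\detvar_r$, and satisfy
  \begin{itemize}
  \item $\norm{M_{i+1}-M_\infty}\le\gamma\norm{M_i-M_\infty}^2$ for
    every $i\ge0$;
  \item $\norm{\Pi_{E\cap\detvar_r}(M_0)-M_\infty}\le
    \gamma'\dist(M_0,E\cap\detvar_r)^2$.
  \end{itemize}
  One evaluation of $\varphi$ takes a Singular Value Decomposition (SVD)
  and
  \[
    O\bigl(\min(pqd(p-r)(q-r)+pqr,\ pqr(pq-d)(p+q-r))\bigr)
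  \]
  arithmetic operations.
\end{theobis}

Their second theorem follows in a few more lines.

\begin{theobis}[Schost--Spaenlehauer]
  For such a point $\zeta$, the limit operator $\Phi:M_0\mapsto
  M_\infty$ is continuous near $\zeta$, fixes $\zeta$, and is
  differentiable at $\zeta$. Both $D\Phi(\zeta)$ and
  $D\Pi_{E\cap\detvar_r}(\zeta)$ equal the orthogonal projector onto the
  tangent vector space of $E\cap\detvar_r$ at $\zeta$.
\end{theobis}

As in~\cite{SS}, we prove convergence with a general manifold in place
of $\detvar_r$, and for starting points that need not lie in $E$. We
require this manifold to be $C^2$, where~\cite{SS} requires $C^3$.

The idea is the following. Let $F=0$ be local equations of
$E\cap\detvar_r$. The point $w$ of this set nearest to $x$, together
with its Lagrange multiplier $\mu$, solves the square system
\[
  u+DF(u)^\intercal\lambda=x,\qquad F(u)=0
\]
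in the unknowns $(u,\lambda)$. \emph{One Newton step for this system,
  started at $(\Pi_{\detvar_r}(x),0)$, returns $\varphi(x)$ as its first
  component.} The starting point is within $O(\norm{x-w})$ of the root
$(w,\mu)$, so $\varphi(x)$ is within $O(\norm{x-w}^2)$ of $w$. This also
shows why the limit is only nearly optimal: the right-hand side $x$ of
the system changes at each iteration.

\subsection{Related works}

{\tt NewtonSLRA} accelerates Cadzow's alternating
projections~\cite{Cad88}. Lewis and Malick~\cite{LM} proved that
alternating projections on transversal manifolds converge linearly, and
Andersson and Carlsson~\cite{AC} compared the limit with the optimal
solution.

The closest earlier work is the original proof~\cite[Section~4]{SS}. We
keep its plan, which is to compare one iteration with the exact
projection and then to iterate. In particular, the inequality of our
Proposition~\ref{prop:step} appears there, with another constant. Its
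proof in~\cite{SS} uses smooth orthonormal frames, four lemmas on angles
between subspaces, the second derivative of the projection onto the
manifold, and a geometric argument in nine steps. Here, the single
identity~\eqref{eq:error} replaces all of these. Nested balls then
replace the induction on two sequences and the summation of doubly
exponential series.

Among later works, Chen, He and Huang~\cite{CHH} build on the theorem
of~\cite{SS} to show that, for smoother manifolds, the limit operator
gives a second-order retraction. Zheng and Chen~\cite{ZC} analyze a
regularized iteration on $C^2$ manifolds, under a weaker assumption than
transversality. They use error bounds, a uniform coercivity lemma and a
splitting of the error into tangential and normal parts. Other
quadratically convergent projection methods are due to Pang~\cite{Pang}
and to Xiao, Wang, Tang and Toh~\cite{XWTT}. The last three papers
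concern iterations different from $\varphi$.

Our tools are classical. The correspondence between quadratic programs
and Newton steps on a Lagrange system is the foundation of sequential
quadratic programming~\cite{BT}. Newton's method has been applied to the
Lagrange systems of nearest point problems, for instance by Giesbrecht,
Haraldson and Labahn~\cite{GHL}, and by Heaton and Himmelmann~\cite{HH},
who also start from multiplier zero. Drusvyatskiy and Lewis~\cite{DL}
prove an analogue of Proposition~\ref{prop:step} in which the
constraints are linearized at $x$ itself. The nested balls are a simple
form of the majorant argument for the Newton--Kantorovich
theorem~\cite{Ort}. Our contribution is to recognize $\varphi$ as such a
Newton step, and to derive the whole convergence theorem from this fact.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} sets up the Lagrange system.
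Section~\ref{sec:algo} recalls the algorithm and checks its correctness
and its cost. Section~\ref{sec:rate} contains the convergence proof and
can be read directly after Section~\ref{sec:prelim}. Beyond elementary
calculus and linear algebra, we use only the Lagrange multiplier rule,
the inverse function theorem and the Eckart--Young theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and basic facts}

Vectors carry Euclidean norms and linear maps carry operator norms. The
direction of an affine space $S$ is written $S^0$. Let $\E$ be a
Euclidean space, $\V\subset\E$ a submanifold of class $C^2$ and
$E\subset\E$ an affine subspace. We put $\W=E\cap\V$, and write $T_y\V$
for the affine tangent space of $\V$ at $y$. We fix a point $\zeta\in\W$
at which $E$ and $\V$ meet \emph{transversally}, that is,
\[
  \codim(E^0\cap T_\zeta\V^0)=\codim E^0+\codim T_\zeta\V^0=:c.
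\]

Near $\zeta$, the manifold $\V$ is the zero set of a $C^2$ submersion
$f$. The space $E$ is the zero set of a surjective affine map $g$. Thus
$\W$ is locally the zero set of $F=(f,g)$, which takes values in $\R^c$,
and for $y\in\V$ in the domain of $F$ we have
\begin{equation}\label{eq:tangent}
  E\cap T_y\V=\{u\in\E:\ F(y)+DF(y)(u-y)=0\}.
\end{equation}
Since $\Ker DF(\zeta)=E^0\cap T_\zeta\V^0$, transversality says that
$DF(\zeta)$ is onto. Choose $\rho>0$ such that $F$ is defined and $DF$
is onto at every point of $\overline{B_\rho(\zeta)}$.

\subsection{Newton's method and the Lagrange system}

Define a $C^1$ map $H$, with values in $\E\times\R^c$, and its Jacobian
at multiplier zero:
\[
  H(u,\lambda)=\bigl(u+DF(u)^\intercal\lambda,\ F(u)\bigr),\qquad
  J(u)=DH(u,0)=\begin{pmatrix}I&DF(u)^\intercal\\DF(u)&0\end{pmatrix}.
\]
If $A=DF(u)$ is onto, then $J(u)$ is invertible: the equations
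$h+A^\intercal\lambda=0$ and $Ah=0$ give $AA^\intercal\lambda=0$, hence
$\lambda=0$ and $h=0$. By compactness, there are $\beta,L>0$ such that
\[
  \norm{J(u)^{-1}}\le\beta,\qquad \norm{DF(u)-DF(u')}\le L\norm{u-u'}
  \qquad\text{for }u,u'\in B_\rho(\zeta).
\]
For $y\in B_\rho(\zeta)$, the Newton step from $(y,0)$ for the equation
$H=(x,0)$ is the unique solution $(z,\lambda)$ of the linearized
equation
\begin{equation}\label{eq:newton}
  H(y,0)+J(y)(z-y,\lambda)=(x,0).
\end{equation}

The following facts on nearest points are standard (compare~\cite{LM}).

\begin{lem}\label{lem:proj}
  For $x$ near $\zeta$, the point $w=\Pi_\W(x)$ is well-defined, and
  there is $\mu\in\R^c$ with
  \begin{equation}\label{eq:root}
    H(w,\mu)=(x,0),\qquad \norm{\mu}\le\beta\norm{x-w}.
  \end{equation}
  The map $\Pi_\W$ is $C^1$ near $\zeta$, and
  $D\Pi_\W(\zeta)=\Pi_{T_\zeta\W^0}$.
\end{lem}

\begin{proof}
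  Let $x\in B_{\rho/2}(\zeta)$. The closed ball with center $x$ and
  radius $\norm{x-\zeta}$ lies in $B_\rho(\zeta)$, so it meets $\W$ in a
  compact set, which contains $\zeta$. Hence nearest points exist. For
  each nearest point $w$, the multiplier rule gives
  $x-w=DF(w)^\intercal\mu$ for some $\mu$. Thus $H(w,\mu)=(x,0)$ and
  $J(w)(0,\mu)=(x-w,0)$, which proves~\eqref{eq:root}.

  Since $\norm{x-w}\le\norm{x-\zeta}$, all these pairs $(w,\mu)$ tend to
  $(\zeta,0)$ as $x\to\zeta$. By the inverse function theorem, $H$ is a
  $C^1$ diffeomorphism near $(\zeta,0)$. So for $x$ near $\zeta$, the
  pair $(w,\mu)=H^{-1}(x,0)$ is unique and is a $C^1$ function of $x$.
  Differentiating, we see that for $\xi\in\E$ the vector
  $h=D\Pi_\W(\zeta)\xi$ satisfies $J(\zeta)(h,\lambda)=(\xi,0)$ for some
  $\lambda$. Hence $h$ lies in $\Ker DF(\zeta)=T_\zeta\W^0$, and $\xi-h$
  is orthogonal to this space.
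\end{proof}

The case $E=\E$ of the lemma shows that $\Pi_\V$ is also well-defined
and continuous near $\zeta$. We decrease $\rho$, keeping $\beta$ and
$L$, so that these conclusions on $\Pi_\V$ and $\Pi_\W$ hold on
$B_{\rho/2}(\zeta)$.

\section{Algorithm {\tt NewtonSLRA}}\label{sec:algo}

The algorithm and its operation count are those
of~\cite[Section~3]{SS}. We include them for completeness, treating the
two variants together.

The set $\detvar_r$ is a $C^\infty$ manifold of dimension $r(p+q-r)$.
Indeed, up to permuting rows and columns, it consists locally of the
block matrices
$\bigl(\begin{smallmatrix}P&Q\\R&RP^{-1}Q\end{smallmatrix}\bigr)$ with
$P$ invertible of size $r$. Write an SVD of $M$ as
$M=\sum_i\sigma_iu_iv_i^\intercal$, where
$\sigma_1\ge\sigma_2\ge\cdots$, and $(u_i)$ and $(v_j)$ are orthonormal
bases of $\R^p$ and $\R^q$. Set $\sigma_0=\infty$, and $\sigma_i=0$ for
$i>\min(p,q)$. Then $U=\{M:\sigma_r>\sigma_{r+1}\}$ is an open
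neighborhood of $\detvar_r$. The Eckart--Young theorem~\cite{EY} states
that for $M\in U$, the unique matrix of rank at most $r$ nearest to $M$
is $\widetilde M=\sum_{i\le r}\sigma_iu_iv_i^\intercal$.

Put $T=T_{\widetilde M}\detvar_r$. If $i\le r$ or $j\le r$, then
$\widetilde M+t\,u_iv_j^\intercal$ has rank $r$ for small $t$. These
$r(p+q-r)$ matrices $u_iv_j^\intercal$ therefore form an orthonormal
basis of $T^0$, and those with $i,j>r$ form one of $(T^0)^\perp$. In
particular, $\Pi_T(M)=\widetilde M$.

As in~\cite{SS}, variant~1 receives an orthonormal basis of $E^0$, and
variant~2 receives one of $(E^0)^\perp$. If $M\notin E$, a point of $E$
is supplied as well.

\begin{algorithm}[ht]
  \caption{one iteration of {\tt NewtonSLRA}, on input $M\in U$}
  \label{algo:slra}
  \begin{algorithmic}[1]
    \State compute an SVD of $M$, and $\widetilde M$
    \State $(S,S')\gets(E,T)$ in variant 1, and $(S,S')\gets(T,E)$ in
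    variant 2
    \State $s\gets\Pi_S(M)$, \ $s'\gets\Pi_{S'}(M)$
    \State $(e_1,\dots,e_k)$, $(n_1,\dots,n_m)\gets$ the above bases of
    $S^0$ and of $((S')^0)^\perp$
    \State $A\gets(\langle n_i,e_j\rangle)_{i,j}$, \
    $b\gets(\langle n_i,s'-s\rangle)_i$, \ $a\gets A^\dag b$
    \State {\bf return} $s+\sum_ja_je_j$ if $Aa=b$, and $\Pi_E(M)$
    otherwise
  \end{algorithmic}
\end{algorithm}

Here $A^\dag$ is the Moore--Penrose pseudoinverse, so $A^\dag b$ is the
solution of least norm of $Aa=b$ whenever this system is consistent.

\begin{prop}[Correctness]\label{prop:correct}
  Both variants compute the same map $\varphi:U\to E$, and
  $\varphi(M)=\Pi_{E\cap T}(M)$ whenever $E\cap T\neq\emptyset$.
\end{prop}

\begin{proof}
  For $a\in\R^k$, the point $s+\sum_ja_je_j$ of $S$ lies in $S'$ exactly
  when $Aa=b$, and its squared distance to $M$ is
  $\norm{M-s}^2+\norm{a}^2$. So the system is consistent exactly when
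  $E\cap T\ne\emptyset$, and its solution of least norm then gives
  $\Pi_{E\cap T}(M)$.
\end{proof}

The pseudo-code of~\cite{SS} has no final test; we add it so that both
variants always take values in $E$. It has no effect on the iterates in
the main theorem, since we shall see that $E\cap T\neq\emptyset$ for all
of them.

\paragraph{Complexity.}
We leave aside the degenerate cases where $E$ or $T$ is a point or the
whole space, in which there is no system to solve. Thus $1\le k,m\le
pq$. After the SVD, forming $\widetilde M$ costs $O(pqr)$ operations.
Each outer or inner product costs $O(pq)$, so the bases, $s$, $s'$, $A$,
$b$ and the last line cost $O(pqkm)$ in total. Gaussian elimination
gives a rank factorization $A=BC$, and then
$A^\dag b=C^\intercal(CC^\intercal)^{-1}(B^\intercal B)^{-1}B^\intercal
b$. This takes $O(km\min(k,m))$ operations, which is also $O(pqkm)$. The
total is $O(pqkm+pqr)$, where
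\[
  km=d(p-r)(q-r)\ \text{ in variant 1},\qquad
  km=r(p+q-r)(pq-d)\ge r\ \text{ in variant 2}.
\]
Taking the cheaper variant gives the bound in the main theorem.

\section{Rate of convergence}\label{sec:rate}

We return to the setting of Section~\ref{sec:prelim}: $\V$ is any $C^2$
manifold meeting $E$ transversally at $\zeta$, and
\[
  \varphi(x)=\Pi_{E\cap T_y\V}(x),\qquad y=\Pi_\V(x).
\]
For $\V=\detvar_r$, the next two theorems and Section~\ref{sec:algo}
give the statements of the introduction. We set
$K=2\beta(\beta+1)L$ and $\nu=\min(\rho/6,\,1/(3K))$.

\begin{theo}\label{theo:rate}
  For every $x_0\in B_\nu(\zeta)$, the iterates $x_{i+1}=\varphi(x_i)$
  are defined, tend to a point $x_\infty\in\W$, and satisfy
  \begin{itemize}
  \item $\norm{x_{i+1}-x_\infty}\le2K\norm{x_i-x_\infty}^2$ for every
    $i\ge0$;
  \item $\norm{\Pi_\W(x_0)-x_\infty}\le3K\dist(x_0,\W)^2$.
  \end{itemize}
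\end{theo}

\begin{theo}\label{theo:limit}
  The map $\Phi:x_0\mapsto x_\infty$ is continuous on $B_\nu(\zeta)$,
  fixes $\zeta$, and is differentiable at $\zeta$, with
  $D\Phi(\zeta)=D\Pi_\W(\zeta)=\Pi_{T_\zeta\W^0}$.
\end{theo}

\subsection{Analysis of one iteration}

\begin{prop}\label{prop:step}
  On $B_{\rho/2}(\zeta)$, the map $\varphi$ is well-defined and
  continuous, and
  \[
    \norm{\varphi(x)-\Pi_\W(x)}\le K\dist(x,\W)^2.
  \]
\end{prop}

\begin{proof}
  Let $y=\Pi_\V(x)$, $w=\Pi_\W(x)$ and $\delta=\norm{x-w}$. Since
  $\zeta\in\W\subset\V$, we have
  $\norm{x-y}\le\delta\le\norm{x-\zeta}$. Hence $y,w\in B_\rho(\zeta)$
  and $\norm{w-y}\le2\delta$.

  \medskip\noindent{\bf Step 1: $\varphi(x)$ is a Newton step.}
  Let $(z,\lambda)$ solve~\eqref{eq:newton}; like $y$, it depends
  continuously on $x$. The two components of~\eqref{eq:newton} read
  \[
    x-z=DF(y)^\intercal\lambda,\qquad F(y)+DF(y)(z-y)=0.
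  \]
  By~\eqref{eq:tangent}, the second says that $z\in E\cap T_y\V$. The
  first says that $x-z$ is orthogonal to the direction $\Ker DF(y)$ of
  this affine space. So the space is not empty, and $z=\varphi(x)$.

  \medskip\noindent{\bf Step 2: the error is a Taylor remainder.}
  Take $\mu$ as in~\eqref{eq:root}. Replacing $(x,0)$ by $H(w,\mu)$
  in~\eqref{eq:newton} and rearranging, we get
  \begin{equation}\label{eq:error}
    \begin{aligned}
      J(y)(z-w,\lambda-\mu)&=H(w,\mu)-H(y,0)-J(y)(w-y,\mu)\\
      &=\begin{pmatrix}(DF(w)-DF(y))^\intercal\mu\\
        F(w)-F(y)-DF(y)(w-y)\end{pmatrix}.
    \end{aligned}
  \end{equation}
  The two entries have norms at most $L\cdot2\delta\cdot\beta\delta$ and
  $\frac L2(2\delta)^2$. Applying $J(y)^{-1}$ gives
  $\norm{z-w}\le\beta(2\beta L+2L)\delta^2=K\delta^2$.
\end{proof}

\subsection{Convergence of {\tt NewtonSLRA}}

\begin{proof}[Proof of Theorem~\ref{theo:rate}]
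  Write $\delta_i=\dist(x_i,\W)$, and let $C_i$ be the closed ball with
  center $x_i$ and radius $2\delta_i$. Since
  $\delta_0\le\norm{x_0-\zeta}<\nu$, the two conditions
  \[
    C_i\subset B_{\rho/2}(\zeta),\qquad K\delta_i\le1/3
  \]
  hold for $i=0$. Suppose that they hold for some $i$. Then
  $w_i=\Pi_\W(x_i)$ and $x_{i+1}$ are defined, and
  Proposition~\ref{prop:step} gives
  \begin{equation}\label{eq:decay}
    \delta_{i+1}\le\norm{x_{i+1}-w_i}\le K\delta_i^2\le\delta_i/3.
  \end{equation}
  Therefore $\norm{x_{i+1}-x_i}+2\delta_{i+1}\le
  \frac43\delta_i+\frac23\delta_i=2\delta_i$. This means that
  $C_{i+1}\subset C_i$, and both conditions hold for $i+1$.

  The balls $C_i$ are thus nested, and their radii tend to $0$. Their
  common point $x_\infty\in B_{\rho/2}(\zeta)$ is the limit of $(x_i)$,
  and also of $(w_i)$ because $w_i\in C_i$. Hence $F(x_\infty)=0$, that
  is, $x_\infty\in\W$. From $x_\infty\in\W\cap C_i$ we obtain
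  $\delta_i\le\norm{x_i-x_\infty}\le2\delta_i$. Together
  with~\eqref{eq:decay}, this gives
  \begin{align*}
    \norm{x_{i+1}-x_\infty}&\le2\delta_{i+1}\le2K\delta_i^2
      \le2K\norm{x_i-x_\infty}^2,\\
    \norm{w_0-x_\infty}&\le\norm{w_0-x_1}+2\delta_1\le3K\delta_0^2.
      \qedhere
  \end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:limit}]
  Each $x_i$ is a continuous function of $x_0\in B_\nu(\zeta)$, and
  $\norm{x_i-x_\infty}\le2\delta_i\le2\nu\,3^{-i}$. So $\Phi$ is a
  uniform limit of continuous maps. By Theorem~\ref{theo:rate},
  $\norm{\Phi(x)-\Pi_\W(x)}\le3K\norm{x-\zeta}^2$. Hence $\Phi-\Pi_\W$
  vanishes at $\zeta$ and has derivative zero there, and
  Lemma~\ref{lem:proj} gives the remaining claims.
\end{proof}

\end{document}
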